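# The Confidence Threshold for Influence Tail Bound Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Tail bound optimization asks for $b$ seeds that maximize the reach attained with probability at least $\eta$ under the Independent Cascade model. Simpson, Lakshmanan, Srinivasan and Thomo showed that this problem is NP-hard to approximate within $1/N^{1-\epsilon}$ on $N$-node networks. We determine exactly how much confidence must be given up to escape this hardness.

Fix a rational $\eta\in(0,1)$, and evaluate the returned seed set at a confidence $\eta'$. If $\eta'>1-(1-\eta)^{1-1/e}$, the ratio $1/N^{1-\epsilon}$ remains unattainable in polynomial time unless P = NP, even on acyclic networks. A randomized polynomial-time algorithm attains ratio $\Omega(1/\log 2b)$ at this threshold, and a constant ratio for every fixed $\eta'$ below it. We also locate the threshold when the budget is enlarged by a constant factor. If no confidence may be lost, a budget factor of $O(\log N)$ gives ratio $\Omega(1/\log N)$, while the hardness persists for a sufficiently small multiple of $\log N$.

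**Keywords:** Influence Maximization, Tail Bounds, Hardness of Approximation, Correlation Inequalities

## 1 Introduction

A campaign on a social network is usually run once, so its sponsor cares about the reach it can count on. Classical influence maximization optimizes the expected reach, which a greedy algorithm approximates within $1-1/e-\epsilon$ [9]. Guarantees on the distribution of the reach are much harder to obtain.

Simpson et al. [14] studied the search for $b$ seeds that maximize the reach attained with probability $\eta$. Their Theorem 4.2 states that this is NP-hard to approximate within $1/N^{1-\epsilon}$. Their Theorem 4.1 excludes every constant ratio for maximizing the probability of a target reach. Earlier, Zhang et al. [16] minimized the number of seeds subject to a target reach and probability. Their algorithm has a logarithmic ratio together with an additive error, which is small when certain cascades are concentrated. For the related conditional value at risk, Maehara [10] proved inapproximability for general stochastic submodular functions. Ohsaka and Yoshida [13] and Wilder [15] obtained guarantees by returning a distribution over seed sets.

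The bound of [14] concerns algorithms that meet both the confidence and the budget exactly. It leaves open whether a sponsor who asks for 99% confidence can be served at 98%, or with twice as many seeds. We show that neither concession removes the hardness. With the original budget, the answer changes at about 94.56%. At 95% the ratio $1/N^{1-\epsilon}$ is still NP-hard, whereas at 94% a single seed set with a constant fraction of the optimal reach can be found on every network.

For each fixed $\eta$, we contribute the following.

1. We extend the $1/N^{1-\epsilon}$ hardness to algorithms that use $\lceil cb\rceil$ seeds and any confidence above $1-(1-\eta)^{1-e^{-c}}$.
2. We show that this range is exact, by giving a logarithmic approximation at its endpoint and a constant one below it. No concentration assumption is needed.
3. We show that at unchanged confidence, the budget factor at which the hardness disappears is $\Theta(\log N)$.

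## 2 Preliminaries

**Independent Cascade Model.** Let $G=(V,E)$ be a directed graph with $N\ge2$ nodes. Each edge $e$ is *live* independently with probability $p_e$. Let $R(S)$ be the set of nodes reachable from $S$ along live edges, including $S$, and let $X(S)=|R(S)|$. Any node may be a seed. We write $S+v$ for $S\cup\{v\}$ and define
$$Q_\eta(S)=\max\{r:\Pr[X(S)\ge r]\ge\eta\}.$$

**Restarting a Cascade.** Let $R_{-A}(T)$ be the set reached from $T\setminus A$ in $G-A$. It shrinks as $A$ grows, and it is contained in $R(T)$. The event $R(S)=A$ depends only on edges with tails in $A$. Conditioned on this event, and on any other information about those edges, the edges of $G-A$ keep their original law and
$$R(S\cup T)=A\cup R_{-A}(T).$$
We call this the *restart property*.

**Sampling.** By Hoeffding's inequality, the mean of a $[0,1]$-valued function of a cascade can be estimated to additive error $\gamma$, with failure probability $2^{-u}$, from $O(u/\gamma^2)$ simulations. Our algorithms make polynomially many such estimates. All are accurate with high probability, and we assume this in the proofs.

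**Cited Results.** We use three known theorems.

*Set cover* [4, Corollary 1.5]. For every $\zeta>0$, it is NP-hard to approximate set cover within $(1-\zeta)\ln\nu$, where $\nu$ is the number of elements plus the number of sets.

*Four functions theorem* [1]. Let $g_1,\dots,g_4$ be nonnegative functions on the subsets of a finite set. If $g_1(U)g_2(U')\le g_3(U\cup U')g_4(U\cap U')$ for all $U,U'$, then $(\sum g_1)(\sum g_2)\le(\sum g_3)(\sum g_4)$.

*Efron–Stein inequality* [5, Theorem 3.1]. An event of probability $P$ satisfies $P(1-P)\le\sum_e p_e(1-p_e)\Pr[e\text{ is pivotal}]$. Here $e$ is pivotal if changing its state changes whether the event occurs.

## 3 Relaxed Seed Set Search

We compare an algorithm that has budget $B$ and confidence $\eta'$ with an optimum that has budget $b\ge1$ and confidence $\eta$.

**Problem 1.** *Given $G$ and $b$, let $\mathrm{OPT}=\max_{|T|\le b}Q_\eta(T)$. Find a seed set $S$ with $|S|\le B$ and $Q_{\eta'}(S)\ge\alpha\cdot\mathrm{OPT}$.*

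Approximating Problem 4 of [14] within $\alpha$ is the case $B=b$, $\eta'=\eta$.

**Theorem 3.1.** *Fix rationals $\eta\in(0,1)$ and $c\ge1$, and fix $\eta'\in(0,1)$. Let $B=\lceil cb\rceil$ and*
$$\eta_c=1-(1-\eta)^{1-e^{-c}}.$$

*(a) If $\eta'>\eta_c$, then for every $\epsilon>0$ no polynomial-time algorithm achieves $\alpha=1/N^{1-\epsilon}$ unless P = NP. Under the Exponential Time Hypothesis (ETH), there is a constant $C$ such that none achieves $\alpha=(\ln N)^C/N$ for all large $N$. Both statements hold on acyclic networks whose edge probabilities take two values.*

*(b) If $\eta'=\eta_c$, a randomized polynomial-time algorithm achieves $\alpha=\Omega(1/\log 2b)$.*

*(c) If $\eta'<\eta_c$, a randomized polynomial-time algorithm achieves the constant ratio $\alpha=\Omega\big(1/\log\frac{2}{\eta_c-\eta'}\big)$.*

*The constants hidden in (b) and (c) depend only on $\eta$ and $c$.*

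Since $\eta_c<\eta$ for every $c$, no constant budget factor removes the hardness at unchanged confidence. The next theorem identifies the factor that does.

**Theorem 3.2.** *Fix a rational $\eta\in(0,1)$ and let $\eta'=\eta$.*

*(a) For every $\epsilon>0$ there is $c_0>0$ such that, with $B=\lceil c_0b\ln N\rceil$, no polynomial-time algorithm achieves $\alpha=1/N^{1-\epsilon}$ unless P = NP.*

*(b) A randomized polynomial-time algorithm achieves $\alpha=\Omega(1/\log N)$ with $B=O(b\log N)$.*

**Remark.** The $1/N^{1-\epsilon}$ bounds apply to randomized algorithms unless NP $\subseteq$ BPP. They also apply if the algorithm is given a target $r\le\mathrm{OPT}$ and only has to reach $\alpha r$. Hence they cover probability maximization, Problem 3 of [14]. When $b$ seeds can reach $r$ nodes with probability $\eta$, it is hard to reach even $r/N^{1-\epsilon}$ nodes with $b$ seeds and any fixed probability above $1-(1-\eta)^{1-1/e}$.

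## 4 Hardness

A standard way to create a polynomial gap in reach is to attach many leaves to one node, as in the query hardness of [16]. This fails for search, because that node can be seeded. We instead use a slightly supercritical network, in which each individual seed has only a tiny chance of starting a large cascade. He and Kempe [7] used near-critical graphs to show that influence can be unstable. Our analysis follows the exploration and martingale method for random graphs [8, 11].

**The Amplifier.** Let $0<s\le\tau\le1/10$, let $\kappa=\tau s/10$, and let $w\ge100/\tau$ be an integer. The amplifier has
$$D=1+\lceil1/\kappa\rceil\lceil\log_2w\rceil$$
layers of $w$ nodes each. Every node has an edge to every node of the next layer, with probability $p=(1+s/2)/w$.

**Lemma 1.** *Let $Z$ be a set of amplifier nodes.*

*(a) If $Z$ lies in the first layer, then $\Pr[X(Z)\le\kappa w]\le e^{-(1-\tau)s|Z|}$.*

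*(b) For every $Z$ and every $L>0$, $\Pr[X(Z)<L]\ge e^{-(1+\tau)s|Z|}-e^{-s\kappa L}$.*

*Proof.* Assume $Z\neq\emptyset$. Process the active nodes one at a time, always taking an unprocessed one from the earliest layer. Processing a node reveals its edges to inactive nodes. Let $\xi_i$ be the number of nodes activated in step $i$. Given the past, $\xi_i$ is binomial with parameters $w'\le w$ and $p$. The number of unprocessed active nodes is
$$Y_i=|Z|+\sum_{j\le i}(\xi_j-1).$$
The process ends at $i=X(Z)$, with $Y_i=0$.

(a) Put $a=(1-\tau)s$. Stop at the first $i$ at which one of the following holds:

- (i) $Y_i\le\kappa i$;
- (ii) more than $\kappa w$ nodes are active;
- (iii) the next node to be processed is in the last layer.

Before stopping, $w'\ge(1-\kappa)w$. Moreover,
$$(1+s/2)(1-a/2)\ge1+\tau s/2-s^2/4\ge1+2.5\kappa,$$
and $(1+2.5\kappa)(1-\kappa)\ge1+\kappa$. So, given the past,
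$$\mathbb E e^{-a\xi_i}\le\exp\big(-pw'(a-a^2/2)\big)\le e^{-a(1+\kappa)}.$$
The stopped process $e^{-a(Y_i-\kappa i)}$ is therefore a nonnegative supermartingale. It is at least 1 under (i), so (i) holds at the stopping time with probability at most $e^{-a|Z|}$.

Suppose (i) does not hold then. Under (ii), $X(Z)>\kappa w$. Under (iii), let $n_j$ be the number of reached nodes in the first $j$ layers. For $j<D$, the unprocessed active nodes at time $n_j$ are exactly the reached nodes of layer $j+1$. Thus $n_{j+1}-n_j=Y_{n_j}>\kappa n_j$, and $X(Z)=n_D>(1+\kappa)^{D-1}\ge w$.

(b) Put $a=(1+\tau)s$ and $h=1-e^{-a}$, so that $h\le a(1-a/2+a^2/6)\le a$. Given the past,
$$\mathbb E e^{-a\xi_i}\ge(1-ph)^w\ge e^{-wph(1+ph)}.$$
Since $a^2/6\le0.21\tau s$ and $pa\le0.02\tau s$,
$$wph(1+ph)\le a\exp\big(-\tau s/2+a^2/6+pa\big)\le ae^{-2\kappa}\le a(1-\kappa).$$
Hence $e^{-a(Y_i+\kappa i)}$ is a bounded submartingale. Evaluating it at the end of the process gives
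$$e^{-a|Z|}\le\mathbb E e^{-a\kappa X(Z)}\le\Pr[X(Z)<L]+e^{-s\kappa L}.\qquad\square$$

**The Reduction.** By Lemma 1, the logarithm of the failure probability is nearly linear in the number of activated entry nodes. We use this to measure coverage. Fix $0<\eta'\le\eta<1$, and put $H=-\ln(1-\eta)$ and $H'=-\ln(1-\eta')$.

**Lemma 2.** *Let $\nu$ be a sufficiently large integer. Suppose we are given a set system with $n\ge1$ elements and $m$ sets, where $n+m\le\nu$, and an integer $w\ge\nu^5$. In time polynomial in $w$ we can construct an integer $r$ and an acyclic network with two edge probabilities and one node for each set, such that*
$$w\le N=O(\nu^5w\log w),\qquad r=\Omega\big(N/(\nu^{10}\log N)\big),$$
*and the following hold.*

*(a) If $k$ sets cover all elements, their nodes form a seed set $T$ with $Q_\eta(T)\ge r$.*

*(b) If $|S|\le\nu^2$ and $Q_{\eta'}(S)\ge2\nu^{10}$, then the sets whose nodes lie in $S$ cover more than $(H'/H)n-1$ elements.*

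*Proof.* Let $\tau=1/(10\nu)$ and $\ell=10\nu^3$. Choose a rational $\hat H\in[H,(1+\tau)H]$ and set
$$s=\frac{\hat H}{(1-\tau)n\ell}.$$
For large $\nu$ we have $s\le\tau$ and $w\ge\max\{100/\tau,n\ell\}$. Also $s\ge H/(10\nu^4)$ and $\kappa\ge H/(1000\nu^5)$.

Build the amplifier, and assign to each element its own block of $\ell$ first-layer nodes. Add one node per set, with edges of probability 1 to all nodes in the blocks of its elements. Let $r=\lfloor\kappa w\rfloor+1$. The size bounds follow from $N=m+Dw$.

A cover activates $n\ell$ first-layer nodes, and $(1-\tau)sn\ell\ge H$. So Lemma 1(a) gives (a).

For (b), suppose the sets in $S$ cover $\phi n$ elements. Let $Z$ consist of the blocks of those elements together with all seeds inside the amplifier. Then
$$|Z|\le\phi n\ell+\nu^2\le(\phi+\tau)n\ell,\qquad X(S)\le X(Z)+\nu^2.$$
With $L=\nu^{10}$, the hypothesis gives $\Pr[X(Z)<L]\le e^{-H'}$. Since $s\kappa L\ge H^2\nu/10^4$, we have $e^{-s\kappa L}\le\tau He^{-H'}$ for large $\nu$. Lemma 1(b) now yields
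$$e^{-(1+\tau)s|Z|}\le(1+\tau H)e^{-H'}\le e^{-H'+\tau H}.$$
Finally, $(1+\tau)sn\ell\le(1+\tau)^2H/(1-\tau)\le(1+4\tau)H$. Therefore $(1+4\tau)(\phi+\tau)\ge H'/H-\tau$, which gives $\phi\ge H'/H-7\tau$. As $7\tau n<1$, (b) follows. $\square$

*Proof of Theorem 3.1(a).* Lowering $\eta'$ only makes the problem easier, so assume $\eta_c<\eta'<\eta$. Then $\beta=1-H'/H$ lies in $(0,e^{-c})$.

Take a set cover instance of size $\nu$ and optimum $k$. We may assume $k$ is known, by trying all values. We may also assume that $k$ and $\nu$ exceed any fixed constant, since otherwise exhaustive search takes polynomial time.

Apply Lemma 2 with $w=\nu^{\max\{5,\lceil22/\epsilon\rceil\}}$, and run the assumed algorithm with $b=k$. Then $B\le\nu^2$ and
$$\alpha\ge\nu^{21}(\ln N)/N.\tag{1}$$
By Lemma 2(a), $\alpha\cdot\mathrm{OPT}\ge\alpha r=\Omega(\nu^{11})$, which exceeds $2\nu^{10}$. By Lemma 2(b), we obtain at most $ck+1$ sets that leave fewer than $\beta n+1$ elements uncovered.

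As in Feige's argument for maximum coverage [6], repeat this on the uncovered elements, keeping $\nu$ and $k$ unchanged. After $j=\lceil\ln\nu/\ln(1/\beta)\rceil$ rounds, at most $\beta^jn+1/(1-\beta)=O(1)$ elements remain. Cover each with one more set. The number of sets used is at most
$$(ck+1)j+O(1)\le(1-\zeta)k\ln\nu$$
for a constant $\zeta>0$, because $\ln(1/\beta)>c$. Hence P = NP.

For the ETH bound, the reduction of [4] for this $\zeta$ maps a 3SAT formula on $x$ variables to an instance with $\nu\le x^d$, for a constant $d$. Take $w=2^{\lceil\nu^{1/(2d)}\rceil}$ and $C=1+44d$. Then $\alpha=(\ln N)^C/N$ satisfies (1) for large $\nu$. The same procedure decides 3SAT in time $2^{O(\sqrt x)}$, contradicting ETH. $\square$

*Proof of Theorem 3.2(a).* Use the polynomial choice of $w$ above, so that $N\le\nu^{d'}$ for a constant $d'$. Let $c_0=1/(2d')$. Now $H'=H$, so by Lemma 2(b) a single run covers all elements. It uses at most $\frac12k\ln\nu+1\le\frac34k\ln\nu$ sets, which implies P = NP. $\square$

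## 5 Search Algorithms

Throughout this section, $\delta=1-\eta$. We run a greedy algorithm on two potentials,
$$\Phi(S)=\Pr[X(S)<t]\qquad\text{and}\qquad\Psi(S)=\mathbb E e^{-\lambda X(S)},$$
where $t,\lambda>0$. The first works when the optimal cascade has a substantial chance of staying below $t$, and the second works otherwise.

### 5.1 Tail Inequalities

**Four Functions on Cascades.** Van den Berg and Kahn [3], and van den Berg, Häggström and Kahn [2], proved that non-connection probabilities in percolation are log-supermodular. We adapt their induction to obtain a form that allows cutoffs on the size of the cascade.

**Lemma 3.** *Let $f_1,\dots,f_4:2^V\to[0,\infty)$, with $f_2$ and $f_4$ nonincreasing. Suppose that*
$$f_1(A)f_2(A')\le f_3(A\cup A')f_4(A\cap A')\quad\text{for all }A,A'.$$
*Then the functions $F_i(S)=\mathbb E f_i(R(S))$ satisfy, for all $S,T\subseteq V$,*
$$F_1(S)F_2(T)\le F_3(S\cup T)F_4(S\cap T).$$

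*Proof.* We use induction on $|V|$.

First suppose $S\cap T=\emptyset$, which includes the case $V=\emptyset$. Condition on $R(S)=A$ and let $A'=R_{-A}(T)$. Then $A\cap A'=\emptyset$, so
$$f_1(A)f_2(A')\le f_3(R(S\cup T))f_4(\emptyset).$$
By the restart property and the monotonicity of $f_2$, the conditional mean of $f_2(A')$ is at least $F_2(T)$. Averaging over $A$ proves the claim.

Now let $z\in S\cap T$, and put $S'=S\setminus\{z\}$ and $T'=T\setminus\{z\}$. The functions $A\mapsto f_i(A+z)$ satisfy the hypotheses on $G-z$. Let $F_i'$ be their expectations in that graph. Let $\pi(U)$ be the probability that $U\subseteq V\setminus\{z\}$ is the set of live out-neighbours of $z$. For every seed set $Z\ni z$,
$$F_i(Z)=\sum_U\pi(U)F_i'\big((Z\setminus\{z\})\cup U\big).\tag{2}$$
The set $(S'\cup U)\cap(T'\cup U')$ contains $(S'\cap T')\cup(U\cap U')$, and $F_4'$ is nonincreasing. So the induction hypothesis gives
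$$F_1'(S'\cup U)\,F_2'(T'\cup U')\le F_3'(S'\cup T'\cup U\cup U')\,F_4'\big((S'\cap T')\cup(U\cap U')\big).$$
Since $\pi$ is a product measure, $\pi(U)\pi(U')=\pi(U\cup U')\pi(U\cap U')$. Multiplying these two relations and applying the four functions theorem proves the claim, by (2). $\square$

**Certificates.** Let $F:2^V\to[0,1]$ be nonincreasing. We say that a seed set $T$ *certifies $\mu$ for $F$* if
$$F(S)\prod_{v\in T}\frac{F(S+v)}{F(S)}\le\mu\qquad\text{whenever }F(S)>0.\tag{3}$$
This is the property that the greedy analysis needs.

Taking every $f_i(A)=e^{-\lambda|A|}$ in Lemma 3 gives
$$\Psi(S\cup U)\Psi(S+v)\le\Psi(S\cup U+v)\Psi(S)\qquad(v\notin U).$$
This special case also follows from [2, inequality (17)] by adding an auxiliary sink. Adding the nodes of $T$ one at a time bounds the left side of (3) by $\Psi(S\cup T)\le\Psi(T)$. Thus *every $T$ certifies $\Psi(T)$ for $\Psi$*.

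For $\Phi$, applying Lemma 3 once per seed would multiply the size cutoff by $|T|$. The next lemma avoids this by raising the cutoff only a random number of times, and this number has an exponential tail.

**Lemma 4.** *Let $K\ge1$ be an integer. If $\Pr[X(T)<3Kt]\le\delta$ and $\Phi(T)\ge\delta/8$, then $T$ certifies $\delta+(2/\delta)e^{-\delta K/8}$ for $\Phi$.*

*Proof.* Fix $S$ with $\Phi(S)>0$. Put
$$\rho_v=1-\frac{\Phi(S+v)}{\Phi(S)},\qquad \Pi=\prod_{v\in T}(1-\rho_v).$$
We must bound $\Pi\,\Phi(S)$. There is nothing to prove if $\Pi\le\delta$, so assume $\Pi>\delta$. Then $\rho_v<1-\delta$ for every $v\in T$.

Let $q_v(A)=\Pr[|R_{-A}(\{v\})|\ge t]$, which is nonincreasing in $A$. For $U\subseteq T$ and $j\ge1$, define
$$h_U(A)=\prod_{v\in U}(1-q_v(A)),\qquad W_j(U)=\mathbb E\big[\mathbf 1\{X(S)<jt\}\,h_U(R(S))\big].$$
The function $h_U$ is nondecreasing. The numbers $W_j(U)$ lie in $[0,1]$ and are nondecreasing in $j$, and $W_1(\emptyset)=\Phi(S)$.

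*Step 1: adding one seed.* Let $v\in T\setminus U$. Apply Lemma 3, with both seed sets equal to $S$, to
$$\begin{aligned}
f_1(A)&=\mathbf 1\{|A|<jt\}\,h_U(A)q_v(A), & f_2(A)&=\mathbf 1\{|A|<t\},\\
f_3(A)&=\mathbf 1\{|A|<(j+1)t\}\,h_U(A), & f_4(A)&=\mathbf 1\{|A|<t\}\,q_v(A).
\end{aligned}$$
Its hypotheses follow from $|A\cup A'|\le|A|+|A'|$ and the monotonicity of $h_U$ and $q_v$. We have
$$F_1(S)=W_j(U)-W_j(U+v),\qquad F_2(S)=\Phi(S),\qquad F_3(S)=W_{j+1}(U).$$
By the restart property, $F_4(S)$ is the probability that $X(S)<t$ and $v$ adds at least $t$ nodes. So $F_4(S)\le\Phi(S)-\Phi(S+v)=\rho_v\Phi(S)$. Dividing by $\Phi(S)$ gives
$$W_j(U)\le W_j(U+v)+\rho_vW_{j+1}(U).$$
Substituting this inequality repeatedly into its last term yields
$$W_j(U)\le\sum_{i\ge0}\rho_v^{\,i}\,W_{j+i}(U+v).\tag{4}$$

*Step 2: adding all seeds.* Let $I_v$, for $v\in T$, be independent with $\Pr[I_v=i]=(1-\rho_v)\rho_v^i$ for $i\ge0$, and let $J=\sum_vI_v$. Inequality (4) says that $(1-\rho_v)W_j(U)\le\mathbb E\,W_{j+I_v}(U+v)$. Applying it to each node of $T$ in turn gives
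$$\Pi\,\Phi(S)\le\mathbb E\,W_{1+J}(T)\le W_K(T)+\Pr[J\ge K].\tag{5}$$
Since $\rho_v<1-\delta$, we have $1-(1+\delta)\rho_v\ge(1-\rho_v)^2$. Hence
$$\mathbb E(1+\delta)^J=\prod_{v\in T}\frac{1-\rho_v}{1-(1+\delta)\rho_v}\le\frac1\Pi<\frac1\delta.$$
Markov's inequality gives
$$\Pr[J\ge K]\le\delta^{-1}(1+\delta)^{-K}\le\delta^{-1}e^{-\delta K/2}.\tag{6}$$

*Step 3: bounding $W_K(T)$.* Reveal $A=R(S)$, and then add the seeds of $T$ one at a time in a fixed order. Let $\mathcal E$ be the event that $|A|<Kt$ and each seed adds fewer than $t$ nodes. If the current active set is $A'\supseteq A$, the next seed $v$ adds fewer than $t$ nodes with conditional probability $1-q_v(A')\ge1-q_v(A)$. Therefore $\Pr[\mathcal E]\ge W_K(T)$.

Divide the sequence of seeds into consecutive phases, completing a phase as soon as its seeds have added at least $t$ nodes. Given the history at the start of a phase, the restart property bounds its completion probability by $\Pr[X(T)\ge t]\le1-\delta/8$. So $K$ phases are completed with probability at most $e^{-\delta K/8}$.

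On $\mathcal E$, every phase adds fewer than $2t$ nodes. If $\mathcal E$ holds and fewer than $K$ phases are completed, then $X(T)\le X(S\cup T)<Kt+2Kt$. Thus
$$W_K(T)\le\Pr[X(T)<3Kt]+e^{-\delta K/8}\le\delta+e^{-\delta K/8}.$$
Together with (5) and (6), this proves the lemma. $\square$

### 5.2 Greedy Search

Let $B\ge b$ and $0<\gamma\le1/2$, and put
$$\theta=1-(1-1/b)^B\ge1-1/e.$$
Algorithm 1 is the usual greedy method, and its analysis follows [12].

> **Algorithm 1** Greedy$(F,\mu)$
>
> 1. $S\leftarrow\emptyset$.
> 2. Repeat $B$ times: estimate $F(S+v)$ within $\gamma\mu/(16b)$ for every $v\in V$, and add to $S$ a node with the smallest estimate.
> 3. Return $S$.

**Lemma 5.** *If a nonempty set of at most $b$ seeds certifies $\mu>0$ for $F$, then Algorithm 1 returns $S$ with $F(S)\le e^{\gamma/8}\mu^\theta$.*

*Proof.* The claim is trivial for $\mu\ge1$. Otherwise let $g(S)=\ln(\max\{F(S),\mu\}/\mu)$.

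If $F(S)>\mu$, then by (3) some $v$ has $F(S+v)/F(S)\le(\mu/F(S))^{1/b}$, and so $g(S+v)\le(1-1/b)g(S)$. If $F(S)\le\mu$, this inequality holds for every $v$.

As a function of $F$, $g$ is nondecreasing and $(1/\mu)$-Lipschitz. Estimation therefore costs at most $\gamma/(8b)$ per step. After $B$ steps,
$$g(S)\le(1-1/b)^B\ln(1/\mu)+\gamma/8,$$
which gives the claim. $\square$

> **Algorithm 2** TailSearch$(r,\gamma)$
>
> 1. $K\leftarrow\lceil(8/\delta)\ln(8/(\delta^2\gamma))\rceil$, $\;t\leftarrow r/(3K)$, $\;\lambda\leftarrow\ln(8/\delta)/t$.
> 2. $S_1\leftarrow$ Greedy$(\Phi,\ \delta(1+\gamma/4))$.
> 3. $S_2\leftarrow$ Greedy$(\Psi,\ \delta/4)$.
> 4. Estimate $\Pr[X(S_i)<1/(2\lambda)]$ within $\gamma/4$ for $i=1,2$.
> 5. Return the set with the smaller estimate.

**Lemma 6.** *For fixed $\eta$, Algorithm 2 runs in time polynomial in the input size, $B$ and $1/\gamma$. If $1\le r\le\mathrm{OPT}$, it returns a set $S$ of at most $B$ seeds with*
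$$\Pr[X(S)\ge\alpha r]\ge1-\delta^\theta-\gamma,\qquad\text{where }\ \alpha=\frac1{6K\ln(8/\delta)}=\Omega\Big(\frac1{\log(1/\gamma)}\Big).$$

*Proof.* The running time follows from the sampling bound. Note that $\alpha r=1/(2\lambda)\le t$. Let $T$ be optimal, so that $\Pr[X(T)<3Kt]\le\delta$.

Suppose $\Phi(T)\ge\delta/8$. By Lemma 4 and the choice of $K$, $T$ certifies $\delta(1+\gamma/4)$ for $\Phi$. Lemma 5 gives
$$\Pr[X(S_1)<\alpha r]\le\Phi(S_1)\le e^{3\gamma/8}\delta^\theta\le\delta^\theta+\gamma/2.$$

Suppose instead that $\Phi(T)<\delta/8$. Then $\Psi(T)\le\delta/8+e^{-\lambda t}=\delta/4$, so $T$ certifies $\delta/4$ for $\Psi$. Markov's inequality, Lemma 5 and $\theta\ge1/2$ give
$$\Pr[X(S_2)<\alpha r]\le e^{1/2}\Psi(S_2)\le\tfrac12e^{1/2+1/16}\delta^\theta\le\delta^\theta.$$

In both cases, the final selection adds at most $\gamma/2$ to the failure probability. $\square$

*Proof of Theorem 3.1(b) and (c).* If $B\ge N$, return $V$. Otherwise, since $B\ge cb$ and $c\ge1$,
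$$(1-1/b)^B\le e^{-c-1/(2b)}\le e^{-c}\big(1-\tfrac1{3b}\big).$$
By the mean value theorem applied to $x\mapsto\delta^x$,
$$\Delta:=1-\delta^\theta-\eta'\ \ge\ (\eta_c-\eta')+\frac{e^{-c}\delta\ln(1/\delta)}{3b}.$$
Choose a rational $\gamma\in[\Delta/4,\Delta/3]$. For each $r=1,\dots,N$, run Algorithm 2 to obtain a set $S^{(r)}$, and estimate $\Pr[X(S^{(r)})\ge\alpha r]$ within $\gamma$. Accept $r$ if the estimate is at least $\eta'+\gamma$. Return the set for the largest accepted $r$.

Every accepted $r$ has $Q_{\eta'}(S^{(r)})\ge\alpha r$. By Lemma 6, the true probability for $r=\mathrm{OPT}$ is at least $\eta'+2\gamma$, so this value is accepted. The ratio is therefore $\alpha=\Omega(1/\log(2/\Delta))$.

In case (b), $\Delta=\Omega(1/b)$. In case (c), $\Delta\ge\eta_c-\eta'$. The running time is polynomial in both. $\square$

**Restoring the Exact Confidence.** A logarithmic budget factor brings the confidence within a small multiple of $1/N^2$ of $\eta$. One more seed closes the remaining gap.

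*Proof of Theorem 3.2(b).* Let $\gamma=\eta\delta/(20N^2)$. For every $r=1,\dots,N$, run Algorithm 2 with budget $b\lceil\ln(1/\gamma)\rceil$ to obtain $S^{(r)}$. Here $\alpha=\Omega(1/\log N)$ and $\theta\ge1-\gamma$. By the weighted AM–GM inequality, $\delta^\theta\le\delta^{1-\gamma}\le\delta+\gamma$.

Consider $r=\mathrm{OPT}$ and $S=S^{(r)}$. Lemma 6 gives
$$P:=\Pr[X(S)\ge\alpha r]\ge\eta-2\gamma.$$
If an edge $(u,v)$ is pivotal for this event and is not live, then $X(S)<\alpha r\le X(S+v)$. Being pivotal is independent of the state of the edge itself. The Efron–Stein inequality therefore gives
$$P(1-P)\le N^2\max_v\big(\Pr[X(S+v)\ge\alpha r]-P\big).$$
The function $P+P(1-P)/N^2$ is increasing on $[0,1]$, and $\eta-2\gamma\ge\eta/2$. So some $v$ satisfies
$$\Pr[X(S+v)\ge\alpha r]\ge\eta-2\gamma+\frac{\eta\delta}{2N^2}=\eta+8\gamma.$$

Estimate $\Pr[X(S^{(r)}+v)\ge\alpha r]$ within $\gamma$ for all pairs $(r,v)$. Among the pairs whose estimate is at least $\eta+\gamma$, choose one with the largest $r$ and return $S^{(r)}+v$. This $r$ is at least $\mathrm{OPT}$. The returned set has $O(b\log N)$ seeds and reaches $\alpha r$ nodes with probability at least $\eta$. $\square$

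## 6 Conclusion

For fixed $\eta$ under the Independent Cascade model, and assuming NP $\not\subseteq$ BPP, the near-linear inapproximability of tail bound optimization with $\lceil cb\rceil$ seeds holds exactly when the required confidence exceeds $1-(1-\eta)^{1-e^{-c}}$. At unchanged confidence, it holds up to a logarithmic increase in the budget and no further.

We have not optimized the constants in the algorithms, and they deteriorate as $\eta$ approaches 1. It remains open whether a constant ratio is possible at the threshold itself, and where the threshold lies for the Linear Threshold model.
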